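# Empirical Bayes Pays for the Dimension, Whatever the Class of Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ensemble can be read as empirical Bayes with an unrestricted class of priors. This suggests two ways of doing better: restrict the class, or choose more carefully among the priors that maximize the marginal likelihood. We prove a lower bound that covers both, for every architecture. In our example the inputs lie on the unit sphere of $\mathbb R^d$ and form at most three clusters, with a constant label probability on each. Counting neighbours gives excess log-loss at most $3/(n+1)$ from $n$ examples, in any dimension. For large $d\le n$ we show that $(i)$ with every model and every class of priors, maximum marginal likelihood has worst-case excess log-loss $\Omega(d/(n\log d))$; and $(ii)$ a plain ensemble of networks with three hidden units achieves $O(d\log^2 n/n)$. On this problem ensembles are thus the best form of empirical Bayes up to logarithms, and empirical Bayes is far from optimal.

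## 1 Introduction

Much of uncertainty quantification (UQ) for neural networks follows one recipe: fix a model and a class of priors, select a prior of largest marginal likelihood, and predict by averaging over its posterior. A class with one element gives a Bayesian neural network (BNN). A parametric class gives evidence-based hyperparameter tuning and kernel learning. Loaiza-Ganem et al. (2025) showed that deep ensembles (Lakshminarayanan et al., 2017) sit at the other extreme. When all priors are allowed, the optimal ones are exactly the distributions over maximum-likelihood parameters.

Those authors propose two ways of improving ensembles within this recipe. One is to select the most diverse optimal prior. The other is to restrict the class, so that the learned prior spreads out around the likelihood maximizers. Existing negative results do not say how far these ideas can go, since each concerns either a particular family of priors or a prior that is not learned.

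In this work we bound the performance of the whole recipe, on a clustering problem that a simple nearest-neighbour rule solves at the rate $1/n$. First, no model, class of priors or tie-breaking rule beats the rate $\min\{1,d/n\}$ by more than a logarithm. Second, an ordinary ensemble attains this rate up to logarithms. Lastly, the obstruction depends on exact inference: with a suitably restricted variational family, essentially any algorithm maximizes an evidence lower bound (ELBO).

**What is and is not claimed** Our bound is a worst-case statement about log-loss. The upper and lower bounds differ by a factor of at most $O(\log^3 n)$, which we do not close. Classes of priors built after looking at the training inputs are not covered, and they can evade the bound.

## 2 Background

An example $z=(x,y)$ consists of a unit vector $x\in\mathbb R^d$ and a label $y\in\{\pm1\}$. Datasets are multisets of examples, and $+$ denotes their union with multiplicity. Logarithms are natural.

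### 2.1 Empirical Bayes

A model is any family of conditional label distributions indexed by $\theta\in\Theta$. For an example $z$, a dataset $F$ and a measure $\pi$ on $\Theta$, we write
$$p_\theta(z)=p(y\mid\theta,x),\qquad p_\theta(F)=\prod_{z\in F}p_\theta(z),\qquad p_\pi(F)=\int p_\theta(F)\,d\pi(\theta).$$
Let $\Pi$ be a class of priors. To accommodate hyperpriors and penalties, we allow its elements to have total mass less than one. Put $m(\mathcal D)=\sup_{\pi\in\Pi}p_\pi(\mathcal D)$ and $\tau=1/100$.

An *empirical Bayes procedure* receives a dataset $\mathcal D$ of size $n$ and selects some $\pi\in\Pi$ with
$$p_\pi(\mathcal D)\ge e^{-\tau}m(\mathcal D)>0. \tag{1}$$
It forms the posterior $dq_{\mathcal D}\propto p_\theta(\mathcal D)\,d\pi$ and predicts with $p_{q_{\mathcal D}}(x,\cdot)$. The tolerance $\tau$ covers classes in which the supremum is not attained. The model and the class may depend on $n$ and $d$. The choice among priors satisfying (1) may be randomized and may depend on $\mathcal D$ arbitrarily.

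### 2.2 Deep Ensembles and Variational Inference

Recall that $\mathrm{ELBO}(q,\pi)=\mathbb E_{\theta\sim q}\log p_\theta(\mathcal D)-\mathrm{KL}(q\Vert\pi)$. If the variational family $\mathcal Q$ contains the exact posteriors, then maximizing the ELBO over $\mathcal Q\times\Pi$ is an empirical Bayes procedure.

Suppose $\Pi$ contains all distributions. Then every distribution over maximum-likelihood parameters is an optimal prior and equals its own posterior (Loaiza-Ganem et al., 2025, Observation 1 and Proposition 1). We call any such distribution an *ensemble*. Section 2.1 thus covers ensembles of every size and diversity. It also covers exact BNNs, Gaussian process classifiers with learned kernels, and penalized maximum likelihood.

### 2.3 Clustered Data

A distribution $P$ over examples is *clustered* if its inputs lie in a union of at most three Borel sets, called clusters, such that:

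- two points of the union have positive inner product if and only if they belong to the same cluster;
- $P(y\mid x)$ depends on $x$ only through its cluster.

The masses of the clusters and the input distribution within them are arbitrary. The *risk* of a predictor $\hat p$ trained on $\mathcal D\sim P^n$ is its expected excess log-loss,
$$R(P)=\mathbb E_{\mathcal D}\,\mathbb E_{x\sim P}\,\mathrm{KL}\big(P(\cdot\mid x)\,\Vert\,\hat p(x,\cdot)\big).$$

## 3 How Three Clusters Defeat Every Class of Priors

We start with two inequalities that every empirical Bayes procedure obeys. Shuffling the training set does not change the risk, so we may assume that the procedure sees only a multiset. Expectations include its internal randomness.

We will need datasets of several sizes, but the procedure is only defined at size $n$. We therefore fix an example $z_0=(x_0,+1)$ and let $\overline S$ be $S$ padded to size $n$ with copies of $z_0$. Define
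$$\hat p_S=p_{q_{\overline S}},\qquad \Lambda(S)=\log m(\overline S)-\log m(\overline\emptyset).$$

**Observation 1.** *Let $|S|=r<n$.*

*(A) If $F\subseteq S+G$ and $r\le|F|\le n$, then $\Lambda(F)\ge\Lambda(S)+\log\hat p_S(G)-\tau$.*

*(B) If $r\ge1$, then $\Lambda(S)\le-r\log2+2\sum_{z\in S}\big|\hat p_S(z)-\tfrac12\big|-2r\log\hat p_S(z_0)+\tau$.*

*Proof.* Let $\pi$ be the prior selected on $\overline S$ and let $q$ be its posterior. In (A) we have $\overline F\subseteq\overline S+G$, and each likelihood factor is at most one. Hence $m(\overline F)\ge p_\pi(\overline S+G)=p_\pi(\overline S)\,\hat p_S(G)$, and (1) gives the claim.

For (B), let $\bar p_\theta=\frac1r\sum_{z\in S}p_\theta(z)$, so that $p_\theta(S)\le\bar p_\theta^{\,r}$. Jensen's inequality and then Cauchy–Schwarz give
$$\frac{m(\overline\emptyset)}{p_\pi(\overline S)}\ge\mathbb E_q\frac{p_\theta(z_0)^r}{p_\theta(S)}\ge\Big(\mathbb E_q\frac{p_\theta(z_0)}{\bar p_\theta}\Big)^r\ge\Big(\frac{(\mathbb E_q\sqrt{p_\theta(z_0)})^2}{\mathbb E_q\bar p_\theta}\Big)^r\ge\Big(\frac{\hat p_S(z_0)^2}{\mathbb E_q\bar p_\theta}\Big)^r.$$
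Take logarithms, then use (1) and $\log(\frac12+u)\le-\log2+2u$. ∎

Our main result needs only the following two assumptions.

**Assumption 1.** *The likelihood is jointly measurable in $\theta$ and $x$, the function $m$ is Borel, and $q_{\mathcal D}$ depends measurably on $\mathcal D$ and on the internal randomness.*

**Assumption 2.** *The integer $\ell\ge50$ satisfies $n\ge24\ell$ and $d\ge5\ell+2$.*

Assumption 1 only ensures that the probabilities below are defined. The model may be discontinuous, infinitely wide, and able to output probabilities $0$ and $1$. Assumption 2 allows $\ell$ to be proportional to $\min\{n,d\}$.

**Proposition 1.** *Under Assumptions 1 and 2, for every model, every class of priors and every empirical Bayes procedure, there is a finitely supported clustered distribution $P$ with*
$$R(P)\ge10^{-10}\,\frac{\ell}{n\log\ell}.$$

The proof sets two facts against each other. A procedure of small risk must give fair coin flips a small marginal likelihood (Step 2). Yet the priors that it uses to learn two noiseless clusters also fit coin flips on some other cluster (Steps 3 and 4).

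*Proof.* Let $\delta$ be the supremum of $R(P)$ over finitely supported clustered distributions, and set $\varepsilon=16n\delta(\log\ell)/\ell$. Suppose for a contradiction that $\varepsilon\le10^{-8}$. Let $H$ be the hyperplane orthogonal to $x_0$.

**Step 1: the procedure also learns from fewer examples.** Let $Q$ be a finitely supported clustered distribution with at most two clusters, all inside $H$. Define
$$\rho_r(Q)=\mathbb E_{S\sim Q^r}\Big[\mathbb E_{x\sim Q}\,\mathrm{KL}\big(Q(\cdot\mid x)\Vert\hat p_S(x,\cdot)\big)-\log\hat p_S(z_0)\Big].$$
The mixture that gives weight $t$ to $Q$ and weight $1-t$ to $z_0$ is clustered. For $t\le1/2$ this gives
$$\sum_r\binom nr t^{r+1}(1-t)^{n-r}\rho_r(Q)\le\delta .$$
The coefficient of $\rho_r$ is $\frac{r+1}{(n+1)(n+2)}$ times a Beta density in $t$ with mean $\frac{r+2}{n+3}$.

Fix $1\le L\le3\ell$ and integrate over $0\le t\le4L/(n+3)$, an interval contained in $[0,1/2]$. For $r<L$, Markov's inequality puts at least half of the Beta mass on this interval. Hence
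$$\sum_{r<L}(r+1)\rho_r(Q)\le8(n+1)L\delta\le\frac{\varepsilon\ell}{\log\ell}\,L. \tag{2}$$
Summing by parts, with (2) for $L=1,\dots,\ell$, yields
$$\sum_{r<\ell}\rho_r(Q)\le\frac{\varepsilon\ell}{\log\ell}\sum_{j=1}^{\ell}\frac1j\le2\varepsilon\ell. \tag{3}$$

**Step 2: noise has small marginal likelihood.** Call $\nu$ a *noise distribution* if its inputs lie in a subset of $H$ with pairwise positive inner products, and its label is a fair coin independent of the input. Its support may be infinite. Call a dataset $F$ *explained* if $\Lambda(F)\ge-\ell/2$. We prove:

> $(\ast)$ For every noise distribution $\nu$ there is an integer $k\in(\ell,2\ell]$ such that $F\sim\nu^k$ is explained with probability at most $1/4$.

Observation 1(B) needs good predictions at the training inputs. The risk controls these only when inputs repeat, so we introduce repetitions one at a time.

Draw $F_{k,k}\sim\nu^k$. Obtain $F_{k,r+1}$ from $F_{k,r}$ by copying the input of a uniformly chosen element and giving the copy a fresh fair label. This is a Pólya urn, so the multiplicities of the $k$ original inputs are uniform over the compositions of $r$ into $k$ positive parts. With $F=F_{k,r}$, put
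$$b_{k,r}=\mathbb E\Big[\frac1r\sum_{(x,y)\in F}\mathrm{KL}\big(\tfrac12\Vert\hat p_F(x,\cdot)\big)-\log\hat p_F(z_0)\Big],$$
where $\frac12$ denotes the fair coin.

To bound $b_{k,r}$, let $Q_N$ have $N$ inputs drawn independently from the input marginal of $\nu$, with $\mathrm{Dirichlet}(1,\dots,1)$ weights and fair labels. Among $r$ draws from $Q_N$, the vector of index counts $(n_1,\dots,n_N)$ is uniform over the nonnegative integer vectors with sum $r$. Exactly $k$ indices therefore occur with probability
$$w_{N,r}(k)=\binom Nk\binom{r-1}{k-1}\Big/\binom{N+r-1}{r}.$$
Given this event, the sample has the law of $F_{k,r}$. The next draw has index $i$ with probability $\frac{n_i+1}{N+r}\ge\frac r{N+r}\cdot\frac{n_i}r$. All losses are nonnegative, so
$$\mathbb E\rho_r(Q_N)\ge\frac r{N+r}\sum_{k=1}^r w_{N,r}(k)\,b_{k,r}. \tag{4}$$

We sum (4) over $N$ with weights $1/N$. Substituting $N=k+j$ gives
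$$\sum_{N\ge k}\frac{r\,w_{N,r}(k)}{N(N+r)}=\frac{r!^2}{k!\,(k-1)!\,(r-k)!}\sum_{j\ge0}\frac{(k+j-1)!^2}{j!\,(k+j+r)!}=\frac1k.$$
Here the series in $j$ equals $(k-1)!^2(r-k)!/r!^2$, by Gauss's formula for ${}_2F_1(k,k;k+r+1;1)$. For $k\le r<3\ell$, the terms with $N>18\ell^2$ contribute at most $r/(18\ell^2)\le1/(2k)$. The remaining terms thus contribute at least $1/(2(r+1))$.

Since $\ell\ge50$, we have $\sum_{N\le18\ell^2}1/N\le3\log\ell$. Combining (4) with (2) for $L=3\ell$,
$$\sum_{1\le k\le r<3\ell}b_{k,r}\le2\sum_{N\le18\ell^2}\frac1N\sum_{r<3\ell}(r+1)\,\mathbb E\rho_r(Q_N)\le18\varepsilon\ell^2.$$
Choose $k\in(\ell,2\ell]$ with $\sum_{k\le i<3\ell}b_{k,i}\le18\varepsilon\ell$. Then choose $r\in[k,k+\ell/100]$ with $b_{k,r}\le1800\varepsilon$.

Write $F_i=F_{k,i}$, and let $z_{i+1}$ be the example added to $F_i$. Apply Observation 1(A) to each of the $r-k$ additions, and then Observation 1(B) to $F_r$. This gives
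$$\Lambda(F_k)\le-r\log2+(r-k+1)\tau+Z\le-0.68\,\ell+Z,$$
where
$$Z=-\sum_{i=k}^{r-1}\log\hat p_{F_i}(z_{i+1})+2\sum_{z\in F_r}\big|\hat p_{F_r}(z)-\tfrac12\big|-2r\log\hat p_{F_r}(z_0)\ \ge\ 0.$$
Each term $-\log\hat p_{F_i}(z_{i+1})$ has mean at most $\log2+b_{k,i}$. Applying Pinsker's and Jensen's inequalities to the second sum,
$$\mathbb EZ\le\frac{\ell\log2}{100}+18\varepsilon\ell+3\ell\sqrt{2b_{k,r}}+6\ell\,b_{k,r}\le0.026\,\ell.$$
By Markov's inequality, $F_k$ is explained with probability at most $0.026/0.18<1/4$. This proves $(\ast)$.

**Step 3: points that resemble a cluster receive its label.** Fix $\alpha\in(0,1)$. Let $\sigma_1,\dots,\sigma_{2\ell},s_1,\dots,s_M$ be independent fair signs. Let $u_1,\dots,u_{2\ell},v_1,\dots,v_M$ be random unit vectors in $H$ with
$$\langle u_j,u_{j'}\rangle=\alpha\sigma_j\sigma_{j'}\quad(j\ne j'),\qquad\langle v_t,u_j\rangle=\alpha s_t\sigma_j. \tag{5}$$
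Suppose that, given the signs, their joint law is invariant under orthogonal maps of $H$. The inner products among the $v_t$ are unconstrained.

We construct a distribution $q$ on $\Theta$ and a number $W\ge0$, using only $(u,\sigma)$ and independent randomness, such that
$$\mathbb EW\le2\varepsilon\ell,\qquad\mathbb E\big[1-p_q(v_t,s_t)\big]\le4\varepsilon\quad\text{for each }t, \tag{6}$$
$$\Lambda(F)\ge\log p_q(G)-W-\ell/100\quad\text{whenever }F\subseteq G\text{ and }\ell\le|F|\le n. \tag{7}$$

Let $Q$ be uniform on the examples $(u_j,\sigma_j)$. It has at most two clusters and deterministic labels. By (3), there is a nonrandom $r<\ell$ with $\mathbb E\rho_r(Q)\le2\varepsilon$. Draw $z_1,\dots,z_r$ independently from $Q$, let $S_i$ consist of the first $i$ draws, and set
$$q=q_{\overline{S_r}},\qquad W=-\sum_{i=1}^r\log\hat p_{S_{i-1}}(z_i).$$
Then (3) gives the bound on $\mathbb EW$. Observation 1(A), used $r$ times, gives $\Lambda(S_r)\ge-W-r\tau$. One further use gives (7).

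For the second bound in (6), condition on the sampled indices and let $j$ be an unsampled index. An orthogonally invariant law on tuples of vectors is determined by the law of their Gram matrix. By (5), the pairs $(S_r,(v_t,s_t))$ and $(S_r,(u_j,\sigma_j))$ therefore have the same law. At least half of the indices are unsampled, so
$$\mathbb E[1-p_q(v_t,s_t)]\le\mathbb E[-\log p_q(v_t,s_t)]\le2\,\mathbb E\rho_r(Q)\le4\varepsilon.$$

**Step 4: some noise distribution is explained.** Take $M=3\ell$. Inside $H$, fix a subspace $U$ of dimension $2\ell$, a subspace $V$ of dimension $3\ell$ and a unit vector $f$, all mutually orthogonal.

Choose $u_1,\dots,u_{2\ell}\in U$ with the positive definite Gram matrix $(1-\alpha)I+\alpha\sigma\sigma^\top$, and put
$$a=\frac{\alpha}{1+(2\ell-1)\alpha}\sum_j\sigma_ju_j,\qquad\gamma=\|a\|^2=\frac{2\ell\alpha^2}{1+(2\ell-1)\alpha}<1.$$
Then $\langle a,u_j\rangle=\alpha\sigma_j$ for every $j$. Draw $g_1,\dots,g_M$ independently and uniformly from the unit sphere of $V$, and let
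$$\bar v_t=\tfrac45f+\tfrac35g_t,\qquad v_t=\sqrt{1-\gamma}\,\bar v_t+s_ta.$$
Finally, apply one independent Haar-distributed orthogonal map of $H$ to all these vectors, keeping their names. The hypotheses of Step 3 now hold, and we obtain $q$ and $W$. Any two possible values of $\bar v_t$ under the same orthogonal map have inner product at least $7/25$.

Draw $\theta\sim q$, and then draw labels $y_t\sim p_\theta(v_t,\cdot)$ independently. Let $G$ consist of the examples $(v_t,y_t)$, and let $G'$ consist of the examples $(\bar v_t,y_t)$. Call a dataset of size $M$ *fully explained* if all its sub-multisets of size at least $\ell$ are explained. This is a Borel property that does not depend on $\alpha$.

*(a) $G$ is fully explained with probability at least $0.99$.* Given $(q,v,s)$, the label vector has probability mass function $y\mapsto p_q(G)$. The mean of $-\log p_q(G)$ is therefore the expected entropy of that vector. Let $\mathrm{ent}$ be the binary entropy function. Subadditivity, concavity and (6) give
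$$\mathbb E[W-\log p_q(G)]\le2\varepsilon\ell+3\ell\,\mathrm{ent}(4\varepsilon)\le10^{-5}\ell.$$
By (7), $G$ is fully explained unless this nonnegative variable exceeds $0.49\ell$. Markov's inequality proves the claim, for every $\alpha$.

*(b) For small $\alpha$, $G'$ is fully explained with probability at least $0.98$.* The law of $\bar v=(\bar v_1,\dots,\bar v_M)$ does not depend on $\alpha$. The off-diagonal entries of its Gram matrix have a joint Lebesgue density. Indeed, the Gram matrix of the $g_t$ is the correlation matrix of a nonsingular Wishart matrix, because $\dim V=M$. Moreover,
$$\langle v_t,v_{t'}\rangle=(1-\gamma)\langle\bar v_t,\bar v_{t'}\rangle+\gamma s_ts_{t'}.$$
For each value of $s$, which is independent of $\bar v$, this affine map tends to the identity as $\alpha\to0$. The transformed densities therefore converge in $L^1$. Both tuples are orthogonally invariant, so the total variation distance $\mathrm{TV}(v,\bar v)$ between their laws tends to zero. Also $\|v_t-\bar v_t\|\le2\sqrt\gamma\to0$.

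Let $A$ be a Borel set of $M$-tuples of inputs and let $\zeta>0$. Choose a continuous $\phi$ with values in $[0,1]$ and $\mathbb E|\mathbf 1_A(\bar v)-\phi(\bar v)|\le\zeta$. Then
$$\mathbb P\big(\mathbf 1_A(v)\ne\mathbf 1_A(\bar v)\big)\le2\zeta+\mathrm{TV}(v,\bar v)+\mathbb E|\phi(v)-\phi(\bar v)|.$$
Since $\zeta$ is arbitrary, the left side tends to zero with $\alpha$. For each of the $2^M$ label vectors, apply this to the set of input tuples that are fully explained with those labels. A union bound and (a) prove the claim. Fix such an $\alpha$.

*(c) Thinning makes the labels exactly fair.* Let $\mathcal C$ consist of the orthogonal map, $\sigma$, the randomness behind $q$, and $\theta$. Given $\mathcal C$, the examples of $G'$ are i.i.d., with label probabilities
$$\xi(y\mid\bar v_t)=\tfrac12p_\theta(v_t^{+},y)+\tfrac12p_\theta(v_t^{-},y),\qquad v_t^{\pm}=\sqrt{1-\gamma}\,\bar v_t\pm a.$$
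Keep each example independently with probability $\min_y\xi(y\mid\bar v_t)/\xi(y_t\mid\bar v_t)$. Given $\mathcal C$ and the set of kept positions, the kept examples are i.i.d. from a noise distribution $\nu_{\mathcal C}$.

We have
$$2\min_y\xi(y\mid\bar v_t)\ge\min_y p_\theta(v_t^{y},y)\ge1-\sum_y\big(1-p_\theta(v_t^{y},y)\big).$$
By (6), each example is therefore discarded with probability at most $8\varepsilon$. So more than $\ell$ examples are discarded with probability at most $24\varepsilon$.

With probability at least $0.97$, then, $G'$ is fully explained and at least $2\ell$ examples are kept. Fix a value of $\mathcal C$ for which this holds with conditional probability at least $0.97$, and consider the first $k$ kept examples. For every $k\in(\ell,2\ell]$, a sample $F\sim\nu_{\mathcal C}^k$ is explained with probability at least $0.97$. This contradicts $(\ast)$.

Hence $\varepsilon>10^{-8}$, which gives the stated bound. ∎

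Step 4 takes $\alpha$ very small because a model that outputs probability zero can be ruled out by a single example. For models with bounded outputs, the obstruction persists at an explicit margin.

**Proposition 2.** *In the setting of Proposition 1, suppose also that $p_\theta(z)\ge e^{-B}$ for all $\theta$ and $z$, where $B\ge1$, and that $d\ge103B\ell$. Then $R(P)\ge10^{-10}\ell/(Bn\log\ell)$ for a clustered $P$ whose within-cluster inner products are all at least $1/(2d)$.*

*Proof.* Define $\delta$ and $\varepsilon$ using only distributions with this margin, and suppose $\varepsilon\le10^{-8}/B$. Let $M=\lceil100B\ell\rceil$ and $\alpha=1/(2M)$. Draw a uniformly random orthonormal frame $f_0,\dots,f_M,e_1,\dots,e_{2\ell}$ in $H$, independently of the signs, and set
$$v_t=\frac{f_0+f_t}{\sqrt2},\qquad u_j=\sigma_j\sqrt{\frac{\alpha}{M}}\sum_{t=1}^Ms_tf_t+\sqrt{1-\alpha}\,e_j.$$
These vectors satisfy (5). Let $\nu$ be the noise distribution with inputs uniform on the $v_t$. When applied to these objects, Steps 1–3 invoke only distributions with the required margin.

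Build $G$ from $2\ell$ independent uniform indices. Give $v_t$ the label $s_t$ at its first occurrence, and a fresh fair label at later occurrences. Given the frame, $G\sim\nu^{2\ell}$.

Each draw is a repeat with probability at most $2\ell/M$, and $-\log p\le2B(1-p)$ on $[e^{-B},1]$. Jensen's inequality and (6) give
$$\mathbb E[W-\log p_q(G)]\le2\varepsilon\ell+2\ell\,(8B\varepsilon+2B\ell/M)\le0.05\,\ell.$$
By (7) and Markov's inequality, there is a frame for which, with probability at least $3/4$, all prefixes of $G$ of length at least $\ell$ are explained. This contradicts $(\ast)$. ∎

We next show that the problem is easy for other methods, and that Proposition 1 is tight up to logarithms.

**Proposition 3.** *Let $n\ge2$ and let $P$ be clustered.*

*(A) Given a query $x$, let $J$ be the number of training inputs having positive inner product with $x$, and let $J_y$ of them have label $y$. The predictor $\hat p(x,y)=(J_y+1)/(J+2)$ has $R(P)\le3/(n+1)$.*

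*(B) Consider the model in which $p_\theta(x,+1)$ is an arbitrary function of three hidden units $\mathbf 1[\langle w_i,x\rangle>0]$, with values in $\{\frac1{n+1},\dots,\frac n{n+1}\}$. Every ensemble of this model has $R(P)=O(d\log^2n/n)$.*

*Proof.* (A) The $J$ inputs are exactly those in the cluster of $x$. Let this cluster have mass $w$ and label probabilities $p_y$. We use the bound $\mathbb E[1/(\mathrm{Bin}(j,p)+1)]\le1/((j+1)p)$ twice. Given $J$, Jensen's inequality bounds the expected divergence by
$$\log\sum_yp_y^2\,\mathbb E\frac{J+2}{J_y+1}\le\log\frac{J+2}{J+1}\le\frac1{J+1}.$$
The cluster thus contributes at most $w\,\mathbb E[1/(J+1)]\le1/(n+1)$ to the risk.

(B) The argument is standard. Take one weight vector in each cluster and round the label probabilities. This gives a parameter $\theta_0$ whose $\chi^2$ divergence, and hence excess log-loss, is at most $1/n$. By Sauer's lemma, the model has at most $\Gamma=(2n+1)^{3d}n^8$ behaviours on any $2n$ inputs.

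Let $h_\theta(x)=1-\sum_y\sqrt{P(y\mid x)p_\theta(x,y)}$, let $p_*$ be the true likelihood, and let $\hat\theta$ be drawn from the ensemble. Given the inputs, $e^{\sum_ih_\theta(x_i)}\sqrt{p_\theta(\mathcal D)/p_*(\mathcal D)}$ has mean at most one for each $\theta$. Sum over behaviours, apply Jensen's inequality, and use $p_{\hat\theta}(\mathcal D)\ge p_{\theta_0}(\mathcal D)$. This gives $\mathbb E\sum_ih_{\hat\theta}(x_i)\le\log\Gamma+1/2$.

Take independent copies $x_i'$ of the inputs, and write $h_i=h_\theta(x_i)$ and $h_i'=h_\theta(x_i')$. Swapping $x_i$ and $x_i'$ at random turns $h_i'-2h_i$ into $X_i=\pm\frac32(h_i'-h_i)-\frac12(h_i'+h_i)$. Over the random sign, $\mathbb Ee^{4X_i/9}\le1$. Hence $\mathbb E\sup_\theta\sum_i(h_i'-2h_i)\le\frac94\log\Gamma$, and so $\mathbb Eh_{\hat\theta}(x)=O(d\log n/n)$ at a fresh input $x$.

Birgé and Massart (1998, Lemma 5) show that $\mathrm{KL}(p\Vert p')\le(4+2\log\|p/p'\|_\infty)(1-\sum_y\sqrt{p_yp'_y})$. Here the ratio is at most $n+1$. Convexity of the divergence transfers the resulting bound from $\hat\theta$ to the ensemble. ∎

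For $d\le n$, no restriction of $\Pi$, diversity criterion or change of architecture can therefore improve the worst-case risk of the ensemble in (B) by more than a factor $O(\log^3n)$. At $d=n$, every empirical Bayes procedure has worst-case risk $\Omega(1/\log n)$, while the rule in (A) has risk $O(1/n)$.

Exact inference cannot be dropped from Proposition 1. Without it, even the rule in (A) maximizes an ELBO with a learned prior.

**Observation 2.** *Let $\mathcal A$ be any algorithm that maps multisets of size $n$ to predictors with probabilities in $[\eta,1-\eta]$, where $\eta>0$. There are a model and families $\mathcal Q=\Pi$ such that, for every $\mathcal D$, the ELBO has a unique maximizer and its predictive distribution is $\mathcal A(\mathcal D)$.*

*Proof.* Let $c_{\mathcal D}(z)$ be the multiplicity of $z$ in $\mathcal D$, and put $\psi_{\mathcal D}(z)=2n-2c_{\mathcal D}(z)+\|c_{\mathcal D}\|^2/n\ge1$. Fix $K>2n\log(4/\eta)/\eta$.

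For each label $y$, let $q^{\mathcal D}$ give mass $\eta/2$ to the predictor that assigns $y$ the probability $e^{-K\psi_{\mathcal D}(x,y)}$ at each $x$. Give the remaining mass to the predictor that makes the mixture equal to $\mathcal A(\mathcal D)$. The probabilities of this third predictor are at least $\eta/4$.

Let $\mathcal Q=\Pi$ consist of all the $q^{\mathcal D}$. Any maximizer of the ELBO has $\pi=q$. On data $\mathcal D$, the ELBO at $q=\pi=q^{\mathcal D'}$ equals
$$-\frac{\eta K}2\big(2n^2-\|c_{\mathcal D}\|^2+\|c_{\mathcal D}-c_{\mathcal D'}\|^2\big)$$
plus a term in $[-n\log(4/\eta),0]$. By the choice of $K$, it is uniquely maximized at $\mathcal D'=\mathcal D$. ∎

## 4 Relationship to Existing Work

**Failures of marginal likelihood** Scott and Berger (2010) and Petrone et al. (2014) exhibit families in which the learned prior degenerates. Ober et al. (2021) and Lotfi et al. (2022) document overfitting of the marginal likelihood in deep models. Maximum likelihood over a given nonparametric class can miss the minimax rate (Birgé and Massart, 1993; Bilodeau et al., 2023). These results leave open that another model or class of priors would succeed. To our knowledge, Proposition 1 is the first lower bound separating all such choices from the minimax rate.

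**Limits of fixed priors** Grünwald and Langford (2007), Ritov et al. (2014) and Ryabko (2016) give settings in which Bayesian inference with a prespecified prior fails. Seeger (2000) explains why a discriminative Bayesian model cannot exploit the input distribution. A learned prior does depend on the inputs, through the maximization in (1), so a separate argument is needed. In the other direction, Asilis et al. (2025) obtain optimal learners of Bayesian form for finite problems when the input distribution is known.

**Partial concept classes** The closest earlier result is due to Alon et al. (2021). They construct a learnable partial concept class for which, over every class of total functions, some empirical risk minimizer fails. Bourneuf et al. (2026) use Ramsey theory to obtain partial classes whose completions all have infinite VC dimension. A recent preprint (arXiv:2612.36889) builds a class from cliques of a random graph, and shows that every completion realizes exponentially many labellings of some clique. Steps 3 and 4 are similar in spirit.

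A large VC dimension does not imply our bound. It does not stop a prior from averaging successfully, and it does not even stop maximum likelihood. For instance, take one parameter for each dataset, which memorizes that dataset and follows Proposition 3(A) elsewhere. Maximum likelihood then has risk at most $3/(n+1)$ whenever the inputs have no atoms. Step 2 is what converts overfitting into risk, for arbitrary mixtures and arbitrary tie-breaking. Its use of symmetric Dirichlet sampling, mixed over the number of atoms, follows an idea of Gnedin (2010).

## 5 Conclusions

We determined, up to logarithms, the best worst-case risk that maximum marginal likelihood can achieve on clustered data. It is $\min\{1,d/n\}$, and deep ensembles already attain it, whereas a neighbour count achieves $1/n$. Closing this gap requires leaving the recipe, for example by building the prior from the training inputs. It remains open whether the logarithm in Proposition 1 can be removed, which would make the worst-case risk at $d=n$ a positive constant.
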